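# Lossless Dimension Reduction for Data of Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection replaces long vectors by short ones at the cost of a small error in every distance. If the short vectors are measured with the Euclidean norm, the error cannot be avoided: $n$ equidistant points already need $n-1$ dimensions. We ask whether it can be avoided when the norm on the target space may be fitted to the data.

It can, provided that the *spread* $\Delta$ of the data, the ratio of its largest distance to its smallest, is moderate. Any $n$ Euclidean points of spread $\Delta\le\sqrt n$ embed with no distortion at all into some normed space of dimension $O(\Delta^2\log(2+n/\Delta^2))$, and this is optimal. Dimension $O(\Delta^2\log n)$ is attained by a data-oblivious map built from two fast Johnson–Lindenstrauss transforms. With $O((\varepsilon^{-2}+\Delta^2\varepsilon^{-1})\log n)$ dimensions, the norm can be kept within a factor $1\pm\varepsilon$ of the Euclidean one. Data of bounded spread in $\ell_p$ also embeds exactly in logarithmic dimension for every fixed $1<p<\infty$. This fails for $p=1$ and $p=\infty$.

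## 1. INTRODUCTION

A dimension reduction scheme has two parts: a map that shortens the data vectors, and a norm with which the short vectors are compared. Most of the effort has gone into the map. The Fast Johnson–Lindenstrauss Transform (FJLT) of Ailon and Chazelle [1], for example, runs in little more than the time of a Fourier transform, and its output is read in $\ell_2$ or $\ell_1$. Their account starts from the premise that distances cannot be retained exactly, and illustrates it with a triangle that does not fit on a line.

A slightly larger example suggests that the norm is partly to blame. The four vertices of a regular tetrahedron do not fit in the Euclidean plane. They fit perfectly in the plane with the maximum norm, as the corners of a square. This could be an accident of symmetry, since a generic set has $\binom n2$ unrelated distances and may contain many nearly collinear triples. So we ask: *if we may choose the norm after seeing the data, how many dimensions does it take to preserve every distance exactly?*

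The answer is governed by the spread $\Delta$ of the data.

- For Euclidean data it is $\Theta(t\log(2+n/t))$ in the worst case, where $t=\min\{\Delta^2,n\}$. For bounded spread this is $O(\log n)$, just as in the approximate theory.
- Dimension $O(\Delta^2\log n)$ is achieved by a small nonlinear perturbation of FJLT. We call it LJLT, for Lossless Johnson–Lindenstrauss Transform.
- For data in $\ell_p$, with $1<p<\infty$ fixed, $\mathrm{poly}(\Delta)\log n$ dimensions suffice. In $\ell_1$, spread 2 can force $n/2$ dimensions.

For instance, represent $n$ documents, each containing at most $w$ distinct words, by their indicator vectors. The spread is at most $\sqrt{2w}$, so $O(w\log n)$ coordinates realize all Euclidean distances exactly, whatever the size of the dictionary.

These are statements about dimension, not about storage. Our norm is described by one linear functional for each pair of points. Section 4 shows that the norm must depend on the data and that the map must be nonlinear.

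### 1.1. A brief history of the error term

We use the following notation.

- $X$: the input, a set of $n\ge2$ points in dimension $d$.
- $k$: the target dimension.
- $\Delta$: an upper bound on the spread of $X$.
- $k_p(n,\Delta)$: the least $k$ such that every set of at most $n$ points in $\ell_p$, of spread at most $\Delta$, is isometric to a subset of some $k$-dimensional normed space.

A norm without a subscript is Euclidean.

Johnson and Lindenstrauss [12] obtained distortion $1+\varepsilon$ in Euclidean dimension $O(\varepsilon^{-2}\log n)$. The lower bounds of Larsen and Nelson [13] and of Alon and Klartag [2], together with a recent upper bound of Jain [11], show that the optimal Euclidean dimension is $\Theta(\min\{d,n,\varepsilon^{-2}\log(2+\varepsilon^2n)\})$. Chiclana and Iwen [5] extended the Larsen–Nelson counting argument to an arbitrary norm fixed in advance, at the loss of a factor $\log(1/\varepsilon)$. Letting $\varepsilon$ tend to zero in this theory therefore leaves no useful reduction.

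Less is known for $\ell_p$. Bartal and Gottlieb [4] approximately preserve a bounded range of distances in logarithmic dimension when $1\le p\le2$. For general sets and $1<p<\infty$, dimension $n^{o(1)}$ suffices for any fixed distortion above 1 [16]. For $p>2$, logarithmic dimension does not suffice for constant distortion if the target is again $\ell_p$ [15].

Exact embeddings have their own history. Ball [3] showed that $n$ points of $\ell_p$ fit exactly in $\ell_p^{\binom n2}$. The work closest to ours is that of Linial, London and Rabinovich [14], who studied the least dimension of a normed space containing a given graph metric exactly. They obtained logarithmic bounds for cliques and trees, and linear lower bounds for other graphs by rank arguments. We know of no earlier sublinear bound for general Euclidean sets of bounded spread.

### 1.2. The bending technique

A norm is a maximum of linear functionals. To preserve the distance between $x$ and $y$, we therefore need a functional that reports this distance exactly and overstates no other. We call it a *witness*.

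In the original space, the unit vector $v$ pointing from $x$ to $y$ is a witness. A random projection adds noise to its readings. Pairs that make a wide angle with $v$ have room to absorb the noise. Pairs nearly parallel to $v$ have almost none, and they may occur anywhere in the data.

To create room for them, we bend the space before projecting it. Let $\tau$ denote position along the line $xy$, and let $\rho$ denote distance from that line. For small $\lambda$, the function $\tau(1-\lambda^2\rho^2)$ has slope 1 on the line and smaller slope everywhere else near the data. A single polynomial lift makes these functions linear for all lines at once.

Only the pairs inside a thin tube around the line remain at risk. When the spread is bounded, the tube holds few points, and we cancel the noise on them exactly by solving a small linear system. This last step is borrowed from the dual certificates of compressed sensing [8].

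## 2. THE DETAILS OF LJLT

We now construct the map $F$ and prove two things about it: it is an isometry for a nearly Euclidean norm, and it can be evaluated quickly.

### 2.1. Constructing $F$

Translate and scale $X$ so that it contains the origin and has diameter at most 1. We need less than bounded spread. For an integer $m\ge2$, call $X$ *$m$-scattered* if every line through two of its points passes within distance $1/m$ of at most $m$ of its points.

If all distances lie in $[1/\Delta,1]$, then $X$ is $m$-scattered for $m=\lceil4\Delta\rceil$. Indeed, the points within $1/m$ of a line project to points of a unit interval that are at least $1/(2\Delta)$ apart, so there are at most $2\Delta+1$ of them.

Call a matrix $A$ *$\delta$-faithful* on a set $T$ of unit vectors if
$$|\langle Aa,Ab\rangle-\langle a,b\rangle|\le\delta\qquad\text{for all }a,b\in T.$$
We use the $\ell_2$ case of the FJLT Lemma [1] in the following form, obtained by applying it to the vectors $a\pm b$ with tolerance $\delta/3$.

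**Fact.** *Let $D\le N$ and $0<\delta<1$. There is a distribution on matrices with $D$ columns and $\Theta(\delta^{-2}\log N)$ rows with the following property. For any fixed set $T$ of at most $N$ unit vectors, with probability at least $2/3$, the matrix is $\delta$-faithful on $T$ and can be applied in $O(D\log D+\delta^{-2}\log^3N)$ operations.*

If the number of rows is at least $D$, one simply pads with zeros.

Fix $0<\varepsilon\le1/2$, and set
$$K=1125,\qquad \lambda=\frac{\sqrt\varepsilon}{K},\qquad \kappa=\frac{\lambda}{48Km},\qquad \delta=\min\Big\{\frac\varepsilon2,\frac\kappa4\Big\}.$$
We make no attempt to optimize constants. The map is
$$F(z)=\Phi\,\phi(z),\qquad\text{where}\quad \phi(z)=\big(z,\ \lambda\,\psi(Jz)\big).$$
Its three ingredients are as follows. In both uses of the Fact, $N$ is a sufficiently large constant times $n^4$.

- $J$ is an FJLT matrix with tolerance $1/10$, divided by $\sqrt{1.3}$. It has $O(\log n)$ rows.
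- $\psi(w)=(1,w,\|w\|^2)^{\otimes3}$ lists all products of three entries of the vector $(1,w,\|w\|^2)$.
- $\Phi$ is an independent FJLT matrix with tolerance $\delta$.

The distribution of $F$ depends only on $n$, $d$, $m$ and $\varepsilon$.

**The LJLT Lemma.** *Let $X\subset\mathbb R^d$ be an $m$-scattered set of $n\ge d$ points that contains the origin and has diameter at most 1. The map $F$ has target dimension*
$$k=O\big((\varepsilon^{-2}+m^2\varepsilon^{-1})\log n\big),$$
*and with probability at least $4/9$ both of the following hold.*

1. *There is a norm $\|\cdot\|_*$ on $\mathbb R^k$, satisfying $(1-\varepsilon)\|\xi\|\le\|\xi\|_*\le(1+\varepsilon)\|\xi\|$ for all $\xi$, such that*
$$\|F(x)-F(y)\|_*=\|x-y\|\qquad\text{for all }x,y\in X.$$
2. *Evaluating $F$ at a point takes $O(d\log d+k\log^3n)$ operations.*

*Remark.* For $\varepsilon\le m^{-2}$, the dimension is the usual $O(\varepsilon^{-2}\log n)$. In that range, the entire error of the Johnson–Lindenstrauss lemma can be moved out of the distances and into the norm.

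### 2.2. Showing that $F$ works

We begin with a standard duality (compare [14]). Let $F$ map a finite metric space $(X,d_X)$ into $\mathbb R^k$. A *witness* for a pair $(x,y)$ is a vector $w$ such that
$$\langle w,F(b)-F(a)\rangle\le d_X(a,b)\qquad\text{for all }a,b\in X,$$
with equality when $(a,b)=(x,y)$.

**Lemma 1.** *$F$ is an isometry for some norm on $\mathbb R^k$ if and only if every pair has a witness.*

*Proof.* If $F$ is an isometry, a norming functional of $F(y)-F(x)$ is a witness. Conversely, given witnesses $w_{xy}$, choose $c>0$ with $c\|F(b)-F(a)\|\le d_X(a,b)$ for all $a,b$. Then $F$ is an isometry for the norm
$$\|\xi\|_*=\max\Big\{c\|\xi\|,\ \max_{x\ne y}|\langle w_{xy},\xi\rangle|\Big\}.\tag{1}$$
∎

We next record what we need from $J$ and $\psi$. For any four points of $X$, not necessarily distinct, choose an orthonormal basis of the span of their differences. It has at most three vectors. With probability at least $2/3$, the unscaled $J$ is $1/10$-faithful on all these bases. Each Gram matrix then has its eigenvalues in $[0.7,1.3]$, so
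$$\tfrac12\|\xi\|\le\|J\xi\|\le\|\xi\|\qquad\text{on the span of the differences of any four points of }X.\tag{2}$$
Fix such a $J$.

On the ball $\|w\|\le2$, the map $w\mapsto(1,w,\|w\|^2)$ and its first two derivatives have norm at most 5. By the product rule, the operator norms of the derivatives of $\psi$ satisfy
$$\|D\psi(w)\|\le K,\qquad\|D^2\psi(w)\|\le K\qquad\text{for }\|w\|\le2.\tag{3}$$

**The witness before projection.** Fix distinct $x,y\in X$. Let $v=(y-x)/\|y-x\|$ and $\tilde v=Jv/\|Jv\|$. For $z\in\mathbb R^d$, write
$$J(z-x)=\tau(z)\,\tilde v+\pi(z),\qquad\pi(z)\perp\tilde v,\qquad\rho(z)=\|\pi(z)\|,$$
and define
$$f(z)=\langle v,z\rangle-\lambda^2\,\tau(z)\,\rho(z)^2.$$
Since $\rho(x)=\rho(y)=0$, we have $f(y)-f(x)=\|y-x\|$.

The function $f$ is linear in $\phi(z)$. To see this, put $\zeta=(1,Jz,\|Jz\|^2)$ and
$$\alpha=(-\langle\tilde v,Jx\rangle,\ \tilde v,\ 0),\qquad\beta=(\|Jx\|^2,\ -2Jx,\ 1),\qquad e=(1,0,0).$$
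Then $\langle\alpha,\zeta\rangle=\tau$, $\langle\beta,\zeta\rangle=\tau^2+\rho^2$ and $\langle e,\zeta\rangle=1$. Hence
$$f(z)=\langle g,\phi(z)\rangle,\qquad\text{where}\quad g=\big(v,\ -\lambda(\alpha\otimes\beta\otimes e-\alpha^{\otimes3})\big).$$
Because $0\in X$, (2) gives $\|Jx\|\le1$. So $\|\alpha\|\le\sqrt2$ and $\|\beta\|\le\sqrt6$, and therefore
$$1\le\|g\|^2\le1+49\lambda^2\le1+\varepsilon.\tag{4}$$

Call the set of points within distance $1/m$ of the line $xy$ the *tube*. Let $V$ be the subspace spanned by $g$, by the image under $\phi$ of the whole line, and by the images of the points of $X$ in the tube. The curve $t\mapsto\phi(x+tv)$ is a polynomial of degree at most 6, so
$$\dim V\le\min\{m,n\}+8.$$
The next lemma says that the room left by $f$ on any pair is at least proportional to the distance of the lifted pair from $V$.

**Lemma 2.** *For all $a,b\in X$,*
$$f(b)-f(a)+\kappa\cdot\operatorname{dist}\big(\phi(b)-\phi(a),V\big)\le\|b-a\|.$$

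*Proof.* Assume $a\ne b$. Let $\ell=\|b-a\|$, $u=(b-a)/\ell$ and $\sigma=\|u-v\|$. We move along the segment $z_t=a+tu$, $0\le t\le\ell$, and use dots for derivatives in $t$.

Inequality (2) applies on the span of $z_t-x$, $u$ and $v$. Since $\|z_t-x\|\le1$, we have $|\tau|\le1$ and $\rho\le1$ on the segment. Writing $Ju=Jv+J(u-v)$ gives $\dot\tau\ge\frac12-\sigma$ and $\|\dot\pi\|\le\sigma$. Also $\langle v,u\rangle=1-\sigma^2/2$. Thus
$$
\begin{aligned}
\dot f&=1-\tfrac12\sigma^2-\lambda^2\big(\dot\tau\rho^2+2\tau\langle\pi,\dot\pi\rangle\big)\\
&\le1-\tfrac12\sigma^2-\tfrac12\lambda^2\rho^2+3\lambda^2\rho\sigma\\
&\le1-\tfrac14\big(\sigma^2+\lambda^2\rho^2\big),
\end{aligned}
$$
where the last step uses $\lambda\le1/6$. Let $Q^2$ be the average of $\sigma^2+\lambda^2\rho^2$ over the segment, with $Q\ge0$. Integrating,
$$f(b)-f(a)\le\ell-\ell Q^2/4.\tag{5}$$

If $a$ and $b$ both lie in the tube, then $\phi(b)-\phi(a)\in V$ and we are done. Otherwise, one of them is farther than $1/m$ from the line. Since $\rho(z)=\min_t\|J(z-x-tv)\|$, inequality (2) gives $\max\{\rho(a),\rho(b)\}\ge1/(2m)$. As $\pi$ is affine, the average of $\rho^2$ over the segment equals
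$$\tfrac13\big(\rho(a)^2+\langle\pi(a),\pi(b)\rangle+\rho(b)^2\big)\ge\tfrac14\max\{\rho(a),\rho(b)\}^2.$$
Consequently,
$$Q\ge\frac{\lambda}{4m}=12K\kappa.\tag{6}$$

It remains to bound the distance to $V$. Let $z_t'$ be the point of the line $xy$ with $J(z_t'-x)=\tau(z_t)\tilde v$. Both $Jz_t$ and $Jz_t'$ have norm at most 2, and they are at distance $\rho(z_t)$ from each other. The vector $D\phi(z_t')v$ is tangent to a curve in $V$, so it lies in $V$. By (2) and (3),
$$\|D\phi(z_t)u-D\phi(z_t')v\|\le\sigma+\lambda K\sigma+\lambda K\rho\le3K\sqrt{\sigma^2+\lambda^2\rho^2}.$$
Integrating and applying the Cauchy–Schwarz inequality gives
$$\operatorname{dist}\big(\phi(b)-\phi(a),V\big)\le3K\ell Q.$$
By (6), $\kappa$ times this quantity is at most $\ell Q^2/4$. The lemma now follows from (5). ∎

**The witness after projection.** Take the components of the vectors $\phi(b)-\phi(a)$ orthogonal to $V$, normalize the nonzero ones, and call the resulting set $U$. Suppose that $w\in\mathbb R^k$ satisfies
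$$\langle w,\Phi\xi\rangle=\langle g,\xi\rangle\ \ \text{for all }\xi\in V,\qquad|\langle w,\Phi\nu\rangle|\le\kappa\ \ \text{for all }\nu\in U.\tag{7}$$
Split $\phi(b)-\phi(a)$ into its components in $V$ and $V^\perp$. Since $g\in V$,
$$\big|\langle w,F(b)-F(a)\rangle-(f(b)-f(a))\big|\le\kappa\cdot\operatorname{dist}\big(\phi(b)-\phi(a),V\big).$$
The right side vanishes for $(a,b)=(x,y)$. By Lemma 2, therefore, *every solution of (7) is a witness for $(x,y)$.*

Choose an orthonormal basis $e_1,\dots,e_M$ of $V$ with $e_1=g/\|g\|$.

**Lemma 3.** *If $\Phi$ is $\delta$-faithful on $\{e_1,\dots,e_M\}\cup U$, then (7) has a solution with $\|w\|\le1+\varepsilon$.*

*Proof.* The Gram matrix of the vectors $\Phi e_i$ is $I+E$, with $|E_{ij}|\le\delta$. Since $M\le m+8\le5m$, we have $M\delta\le1/2$. So $E$ has norm at most $1/2$ as an operator on $\ell_1^M$, and the system $(I+E)c=(1,0,\dots,0)^T$ has a solution with $\|c\|_1\le2$. Put
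$$w=\|g\|\sum_ic_i\,\Phi e_i.$$
The equalities in (7) hold by construction. For $\nu\in U$, faithfulness and (4) give $|\langle w,\Phi\nu\rangle|\le2\delta\|g\|\le\kappa$. Finally,
$$\|w\|^2=\|g\|^2c_1=\|g\|^2\big(1-(Ec)_1\big)\le(1+\varepsilon)(1+2\delta)\le(1+\varepsilon)^2.$$
∎

**The norm.** Let $T$ consist of the vectors named in Lemma 3, for all pairs $(x,y)$, together with the normalized differences $\phi(b)-\phi(a)$. This set has $O(n^4)$ elements and does not depend on $\Phi$. With probability at least $2/3$, the matrix $\Phi$ is $\delta$-faithful on $T$. Every pair then has a witness of length at most $1+\varepsilon$. Moreover, by (2) and (3),
$$\|F(b)-F(a)\|^2\le(1+\delta)(1+K^2\lambda^2)\|b-a\|^2\le(1+\varepsilon)^2\|b-a\|^2.$$
We may thus take $c=1-\varepsilon$ in (1). This proves the first part of the LJLT Lemma, with $k=\Theta(\delta^{-2}\log n)$.

**Running time.** The two events of probability $2/3$ also carry the time bounds of the Fact. Computing $\phi(z)$ takes $O(d\log d+\log^3n)$ operations and produces a vector of dimension $D=d+O(\log^3n)$. Applying $\Phi$ takes $O(D\log D+k\log^2n)$ more. Since $k=\Omega(\log n)$, the total is $O(d\log d+k\log^3n)$. This completes the proof of the LJLT Lemma. ∎

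## 3. APPLICATIONS

### 3.1. The optimal dimension for Euclidean data

With $\varepsilon=1/2$, the LJLT Lemma gives $k_2(n,\Delta)=O(\Delta^2\log n)$. Replacing FJLT by a dense matrix sharpens the logarithm, and the resulting bound is tight.

**Theorem 1.** *For all $n\ge2$ and $\Delta\ge1$,*
$$k_2(n,\Delta)=\Theta\big(t\log(2+n/t)\big),\qquad\text{where }t=\min\{\Delta^2,n\}.$$

**The upper bound.** Scale $X$ to have diameter 1. Use the construction of Section 2 with $\varepsilon=1/2$, $m=\lceil4\Delta\rceil$ and $J=I$, so that (2) holds trivially. Let $s=\lceil16/\kappa^2\rceil=\Theta(\Delta^2)$. If $2s\ge n$, then $t=\Theta(n)$ and the span of $X$ is already small enough. Assume that $2s<n$.

Consider all subspaces spanned by one of the spaces $V$ together with $2s$ points of $\phi(X)$. There are at most $n^2\binom n{2s}$ of them, each of dimension at most $3s$. The singular values of a $k\times D$ standard Gaussian matrix, $k\ge D$, all lie within $\sqrt D+h$ of $\sqrt k$, except with probability $2e^{-h^2/2}$ [7]. Take $h=\sqrt k/6$ and apply a union bound. After rescaling, we obtain a matrix $\Phi$ with $k=O(s\log(2+n/s))$ rows such that
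$$\|\xi\|\le\|\Phi\xi\|\le2\|\xi\|\qquad\text{on each of these subspaces}.\tag{8}$$

It suffices to show that (7) is solvable for every pair. By Farkas' lemma, this amounts to the following implication, for $\xi\in V$ and real coefficients $c_\nu$:
$$\Phi\xi=\sum_{\nu\in U}c_\nu\Phi\nu\quad\Longrightarrow\quad\langle g,\xi\rangle\le\kappa\sum_{\nu\in U}|c_\nu|.$$
If all $c_\nu$ vanish, then $\xi=0$ by (8). Otherwise, scale so that $\sum|c_\nu|=1$.

We use Maurey's sampling method [17]. Let $Y$ be the average of $s$ independent samples, each equal to $\operatorname{sgn}(c_\nu)\nu$ with probability $|c_\nu|$. Then $Y\perp\xi$, the vector $\xi-Y$ is covered by (8), and $\mathbb E\,\Phi Y=\Phi\xi$. Hence
$$\|\xi\|^2\le\mathbb E\|\xi-Y\|^2\le\mathbb E\|\Phi\xi-\Phi Y\|^2\le4/s.$$
By (4), $\langle g,\xi\rangle\le4/\sqrt s\le\kappa$, as required.

**The lower bound.** We place a small cluster where many long segments cross. The witnesses of the segments must then reveal the coordinates of every point in the cluster.

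We first choose the cluster. The next lemma is a finite version of the Garnaev–Gluskin width bound [9], proved by counting in the manner of Larsen and Nelson [13]. Write $1_S$ for the indicator vector of a set $S$.

**Lemma 4.** *Let $s\ge1$ and $\mu\ge8$ be integers, and let $N=\mu s$. There is a family $\mathcal S$ of at most $\mu^2s$ subsets of $\{1,\dots,N\}$, each of size $s$ and with pairwise symmetric differences of size at least $s$, with the following property. Every subspace of $\mathbb R^N$ that comes within $\ell_\infty$-distance $1/8$ of all the vectors $1_S$, $S\in\mathcal S$, has dimension at least $s\ln(\mu/4)/10$.*

*Proof.* Split the ground set into $s$ blocks of size $\mu$, and consider the $\mu^s$ sets with one element in each block. A given set shares $s/2$ or more elements with at most $2^s\mu^{s/2}$ of them. A greedy choice thus yields a family $\mathcal C$ of at least $(\mu/4)^{s/2}$ sets with pairwise symmetric differences of size at least $s$.

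Let $k\ge0$ be the largest integer with $100^k<|\mathcal C|$. Since $k+1\ge s\ln(\mu/4)/10$, it suffices to rule out subspaces of dimension at most $k$.

Let $\|\cdot\|_B$ be the norm with unit ball $B_\infty^N+\sqrt s\,B_2^N$. Then $\|1_S\|_B\le1$. For distinct $S,S'\in\mathcal C$, put $\xi=1_S-1_{S'}$ and $h=\|\xi\|_1\ge s$. We have
$$h=\langle\xi,\xi\rangle\le\|\xi\|_B\,(h+\sqrt{sh}),$$
so $\|\xi\|_B\ge1/2$.

Say that an $N\times k$ matrix *serves* $S$ if its range comes within $1/8$ of $1_S$ in $\|\cdot\|_B$. The approximating vectors for the sets served by one matrix are $1/4$-separated and have norm at most $9/8$. Comparing volumes within the range shows that a matrix serves at most $10^k$ members of $\mathcal C$.

Take a net of precision $1/(9\sqrt\mu)$ in the operator-norm unit ball of the $N\times k$ matrices. Writing $M=\mu^2s$, we may take its size to be at most $(27\sqrt\mu)^{Nk}\le10^{Mk}$.

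Any subspace $E$ of dimension at most $k$ is the range of an $N\times k$ matrix $A$ whose nonzero columns are orthonormal. Let $A'$ be its nearest net point. If $a\in E$ and $\|a-1_S\|_\infty\le1/8$, then $a=A\xi$ for some $\xi$ with $\|\xi\|=\|a\|\le\frac98\sqrt N$. So $\|a-A'\xi\|\le\sqrt s/8$, and $A'$ serves $S$.

Now draw $M$ sets from $\mathcal C$ uniformly and independently. The probability that some matrix in the net serves all of them is at most $10^{Mk}(10^k/|\mathcal C|)^M<1$. Any other outcome gives the desired family. ∎

The rest of the argument works for every $p\ge2$. The case $p=2$ completes the proof of Theorem 1.

**Lemma 5.** *For fixed $2\le p<\infty$ and $t=\min\{\Delta^{p(p-1)},n\}$, we have $k_p(n,\Delta)=\Omega_p(t\log(2+n/t))$.*

*Proof.* Let $s=\lfloor\min\{(\Delta/10)^{p(p-1)},\,n/128\}\rfloor$. If $s=0$, then $t=O_p(1)$. The bound then follows from the standard basis of $\ell_p^n$, because, by volume, a $k$-dimensional normed space holds at most $3^k$ equidistant points.

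Otherwise $s=\Theta_p(t)$. Take $\mu=\lfloor\sqrt{n/(2s)}\rfloor\ge8$ and the family $\mathcal S$ of Lemma 4. With $R=1+(4s)^{1/(p-1)}$ and $e_1,\dots,e_N$ the standard basis, let
$$X=\{0\}\cup\{\pm Re_i:1\le i\le N\}\cup\{1_S:S\in\mathcal S\}\subset\ell_p^N.$$
This set has at most $2\mu^2s\le n$ points. Its distances lie between $s^{1/p}$ and $2R$, so its spread is at most $10s^{1/(p(p-1))}\le\Delta$.

Let $F$ embed $X$ isometrically in a $k$-dimensional normed space, with $F(0)=0$. Let $w_i$ be a witness for $(-Re_i,Re_i)$, and put $f_i(z)=\langle w_i,F(z)\rangle$. This function is 1-Lipschitz and vanishes at the origin, so $f_i(\pm Re_i)=\pm R$. For $z=1_S$, concavity of the $p$th root gives
$$\|z\mp Re_i\|_p\le\big((R\mp z_i)^p+s\big)^{1/p}\le R\mp z_i+\frac{s}{p(R-1)^{p-1}}\le R\mp z_i+\frac18.$$
Comparing $f_i(z)$ with $f_i(Re_i)$ and with $f_i(-Re_i)$ yields $|f_i(z)-z_i|\le1/8$.

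The vectors $(f_1(z),\dots,f_N(z))$ lie in a subspace of dimension at most $k$. By Lemma 4,
$$k\ge s\ln(\mu/4)/10=\Omega_p\big(t\log(2+n/t)\big).$$
∎

### 3.2. Data in $\ell_p$

Outside Euclidean space we can still create room for the witnesses, using uniform convexity. The price is a larger power of the spread.

**Theorem 2.** *Fix $1<p<\infty$. Let $q=p/(p-1)$ and $r=\max\{p,q\}$. Then*
$$k_p(n,\Delta)=O_p\big(\Delta^{(2r+2)^2}\log n\big).$$
*By contrast, $k_1(n,2)\ge n/2$ and $k_\infty(n,2)\ge n/2$ whenever $n\ge4$ is a power of two.*

By Lemma 5, an exponent of order $p^2$ is necessary for large $p$.

The proof needs a substitute for the preservation of inner products. We obtain one by grouping coordinates by magnitude, a device familiar from streaming algorithms [10].

**Lemma 6.** *Let $Z$ be a set of $n$ points in the unit ball of $\ell_p$, let $Y$ be a set of at most $n^2$ points in the unit ball of $\ell_q$, and let $0<\beta<1$. There is a linear space of functions on $Z$, of dimension $O_p(\beta^{-2r-2}\log n)$, that contains for each $y\in Y$ a function uniformly within $\beta$ of $z\mapsto\langle y,z\rangle$.*

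*Proof.* The *level* of a number $a>0$ is the integer $l$ with $1/2<2^la\le1$. Put $L=\lceil r\log_2(4/\beta)\rceil$. Given $z$ and $y$, let $a_i=|z_i|^p$ and $b_i=|y_i|^q$. Zero coordinates play no role below.

If the levels of $a_i$ and $b_i$ differ by more than $L$, then the smaller of the two numbers is at most $2^{-L}$ times the larger. In that case
$$|z_iy_i|=a_i^{1/p}b_i^{1/q}\le2^{-L/r}(a_i+b_i).$$
Such coordinates contribute at most $\beta/2$ in absolute value to $\langle y,z\rangle$.

The remaining sum is a Euclidean inner product. Let $\theta=1/p-1/2=1/2-1/q$. Define vectors $\hat z$ and $\hat y$, indexed by pairs $(i,l)$, as follows:

- $\hat z_{i,l}=2^{l\theta}z_i$ if $l$ is the level of $a_i$;
- $\hat y_{i,l}=2^{-l\theta}y_i$ if $l$ is within $L$ of the level of $b_i$.

All other entries are zero. Then $|\langle\hat y,\hat z\rangle-\langle y,z\rangle|\le\beta/2$. Since $|2\theta|\le1$, the nonzero entries satisfy
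$$\hat z_{i,l}^2=a_i(2^la_i)^{2\theta}\le2a_i,\qquad\hat y_{i,l}^2=b_i(2^lb_i)^{-2\theta}\le2^{L+1}b_i.$$
Thus $\|\hat z\|^2\le2$ and $\|\hat y\|^2\le(2L+1)2^{L+1}\le4^{L+1}$.

Take a linear map $A$ on the span of all these vectors that is $\beta2^{-L-3}$-faithful on their normalizations. It needs only $O(4^L\beta^{-2}\log n)$ rows. The functions $z\mapsto\langle w,A\hat z\rangle$ form the required space, with $w=A\hat y$ giving the approximation for $y$. ∎

*Proof of Theorem 2.* Scale so that all distances lie in $[1,\Delta]$, and assume $0\in X$. Set
$$M=\lceil4\Delta\rceil,\qquad\gamma=\frac1{r(2M^2)^r},\qquad\eta=\frac\gamma{2\Delta}.$$
We will find a small linear space of functions on $X$ that contains, for each pair $(x,y)$, a 1-Lipschitz function $f$ with $f(y)-f(x)=\|y-x\|_p$. A basis of this space then supplies the coordinates of $F$, and Lemma 1 applies.

Fix a pair. Let $v=(y-x)/\|y-x\|_p$, let $v^*$ be its norming functional, and let $\rho(z)$ be the $\ell_p$-distance from $z$ to the line $xy$. At most $2\Delta+2\le M$ points of $X$ have $\rho\le1/4$, because their nearest points on the line are between $1/2$ and $\Delta+1/2$ apart. Two of them, $x$ and $y$, have $\rho=0$. Hence some interval $(\alpha,\alpha+1/(4M)]\subset(0,1/4]$ contains no value of $\rho$ on $X$. Let
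$$C=\{z\in X:\rho(z)\le\alpha\}.$$

Suppose that $a\in C$ and $b\in X\setminus C$. Then $b-a$ is at distance at least $1/(4M)$ from $\mathbb Rv$. So its direction $u=(b-a)/\|b-a\|_p$ satisfies $\|u\pm v\|_p\ge1/M^2$. Clarkson's inequalities [6] give, for unit vectors,
$$\Big\|\frac{v+u}2\Big\|_p^r+\Big\|\frac{v-u}2\Big\|_p^r\le1.$$
It follows that $(1+|v^*(u)|)/2\le1-\gamma$, and therefore
$$|v^*(b)-v^*(a)|\le\|b-a\|_p-\gamma.\tag{9}$$

We claim that any function $f$ on $X$ with
$$f=v^*\ \text{ on }C,\qquad|f-(1-\eta)v^*|\le\eta/2\ \text{ off }C\tag{10}$$
will do. It is exact on $(x,y)$ and 1-Lipschitz within $C$. Between two points outside $C$, it changes by at most $(1-\eta)\|b-a\|_p+\eta\le\|b-a\|_p$. For $a\in C$ and $b\notin C$, we have $|f(b)-v^*(b)|\le\eta\Delta+\eta/2\le\gamma$, so (9) applies.

We build $f$ as a sum $f_1+f_2$. Apply Lemma 6 to $X/\Delta$ and the functionals $v^*$ of all pairs, with $\beta=\eta/(4\Delta)$. The resulting space $W_1$ contains a function $f_1$ within $\eta/4$ of $(1-\eta)v^*$ on $X$. In particular, $|v^*-f_1|\le1$ on $X$.

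Next, by the Fact, choose vectors $h_z$, $z\in X$, in dimension $O((M/\eta)^2\log n)$ whose Gram matrix is entrywise within $\eta/(8M)$ of the identity. Let $W_2$ be the space of functions $z\mapsto\langle w,h_z\rangle$. The Gram matrix restricted to $C$ is within $1/2$ of the identity as an operator on $\ell_\infty$. So there are coefficients $|c_a|\le2$ such that
$$f_2(z)=\sum_{a\in C}c_a\langle h_a,h_z\rangle$$
equals $v^*-f_1$ on $C$. Off $C$, we have $|f_2|\le\eta/4$. Thus $f_1+f_2$ satisfies (10).

Neither $W_1$ nor $W_2$ depends on the pair. Both $1/\beta$ and $M/\eta$ are $O_p(\Delta^{2r+2})$, so $W_1+W_2$ has the claimed dimension.

For $p=1$, take the rows $H_i$ of the $\pm1$ Walsh–Hadamard matrix of order $n/2$, together with their negatives. Opposite points are at distance $n$, and all other pairs are at distance $n/2$. This is the metric of a clique minus a perfect matching, to which the rank argument of [14] applies. Every other point is a midpoint of $-H_i$ and $H_i$, so a witness $w_i$ for this pair takes the same value on all the other points. Therefore
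$$\langle w_i,F(H_j)-F(-H_j)\rangle=\begin{cases}n&\text{if }i=j,\\0&\text{otherwise,}\end{cases}$$
which forces $k\ge n/2$. Like every finite metric, this one also embeds isometrically in $\ell_\infty$. ∎

## 4. BEYOND LJLT

LJLT departs from FJLT in two ways, and both departures are forced.

**The norm must depend on the data.** In a fixed $k$-dimensional normed space, the distance vectors of $n$-point configurations form a Lipschitz image of $\mathbb R^{k(n-1)}$. If $k<n/2$, this image has measure zero in $\mathbb R^{\binom n2}$. Yet every distance vector close enough to the all-ones vector is Euclidean. So no single norm of dimension below $n/2$ serves all Euclidean sets of spread at most $\Delta$, for any $\Delta>1$.

**The map must be nonlinear.** Let $N\ge2$, and let $u_j$ range over the vectors $e_i$ and $e_i\pm e_l/N$, $l\ne i$, in $\mathbb R^N$. Take orthonormal vectors $b_j$ orthogonal to $\mathbb R^N$, and let $X$ consist of all the points $b_j$ and $b_j+u_j$. This set has $n\le4N^2$ points and spread below 3.

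Suppose that a linear map $A$ embeds $X$ isometrically in a normed space, and let $w_i$ be a norming functional of $Ae_i$. Then $\langle w_i,Ae_i\rangle=1$, and for $l\ne i$,
$$1\pm\langle w_i,Ae_l\rangle/N\le\sqrt{1+N^{-2}}.$$
Hence $|\langle w_i,Ae_l\rangle|\le1/(2N)$. The matrix of these numbers is strictly diagonally dominant, so the target has dimension at least $N\ge\sqrt n/2$.

Three questions remain open. What is the right power of $\Delta$ for $p\ne2$? For $p>2$, our bounds place it between $p(p-1)$ and $4(p+1)^2$. Is the term $m^2\varepsilon^{-1}\log n$ in the LJLT Lemma necessary when the norm must stay nearly Euclidean? Finally, the proof of Theorem 2 uses the structure of $\ell_p$ only through uniform convexity and Lemma 6. Does every uniformly convex space admit lossless reduction to logarithmic dimension for data of bounded spread?
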